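# The Price of Off-Block Mass: Minimax Rates for Soft Latent Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2019) counter negative transfer by pushing a latent task assignment matrix with uniform marginals toward block-diagonal form. Their generalization bound depends neither on the number of groups nor on the strength of the structural constraint. We determine what this structure is worth in their Gaussian linear model, with $T$ tasks, $n$ samples per task, dimension $d$ and $2\le k\le\min(d,T)$ latent tasks. Our upper bounds hold for all norm-bounded fixed designs. For well-conditioned designs, lower bounds match them up to constants, with no logarithmic gap.

For prescribed group sizes, we find the minimax risk as a function of the off-block mass $\varepsilon$. The cost of this mass has three phases, and in the middle one it scales as $(\varepsilon/n)^{2/3}$. When $k$ divides $T$, we also find the minimax risk of the original hypothesis class in all its hyperparameters. For $K$ groups with $\gcd(k,T)\ge2(K-1)$, the spectral constraint improves this risk by at most a constant factor. The same tools give the sharp rate for sparse assignments with unrestricted real coefficients.

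## 1 Introduction

Multi-task learning estimates several related predictors together. A common model writes the matrix of predictors as $W=LS$, where the columns of $L$ are latent tasks and $S$ assigns them to the observed tasks [Kumar and Daumé, 2012]. Sharing between unrelated tasks can be harmful. Yang et al. [2019] therefore keep $S$ near a rescaled coupling of two uniform distributions, and they penalize the $K$ smallest Laplacian eigenvalues of that coupling. The penalty vanishes when the coupling splits into at least $K$ blocks.

Their Theorem 3 bounds the generalization gap for bounded Lipschitz losses, but neither $K$ nor the spectral constraint appears in it. Their Theorem 5 concerns the mass outside the true blocks, but does not relate that mass to prediction error. This leaves two questions. How much can the block structure reduce the risk? How much off-block mass does it take to undo the reduction?

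Earlier theory follows two directions. The first bounds the complexity of shared representations and dictionaries [Maurer et al., 2013, 2016]. We will see that when $k$ divides $T$, the Gaussian average of the present class does not depend on the spectral constraint at all. The second direction seeks minimax rates. These are available for a known dictionary [Donoho and Johnstone, 1994, Tsybakov, 2003], for low-rank matrices [Rohde and Tsybakov, 2011], and recently for shared subspaces [Cai et al., 2026] and shared coefficients [Li and Li, 2026]. Closest to us, Klopp et al. [2019] give sharp rates for factor models with coefficients in a finite alphabet. For real sparse coefficients, the upper bounds known to us assume bounded factors and lose a logarithm [Soni et al., 2016, Klopp et al., 2019]. These results do not cover approximate blocks under marginal constraints.

We answer both questions for squared loss in the generative model of Yang et al. The lower bounds come from arrays of random permutation matrices, which respect the marginals exactly. The upper bounds combine unbiased rounding with a Gaussian bound for quadratic maps that depends only on the number of parameters.

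## 2 Minimax Rates for Latent Task Assignment

**Notations** The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are absolute. Logarithms are natural, and $W^{(t)}$ is column $t$ of $W$. We set $\varphi(0)=0$ and

$$\varphi(b)=\min\left\{1,\ b\sqrt{\log(2+1/b)}\right\},\qquad b>0.$$

The function $\varphi$ is nondecreasing, $\varphi(b)/b$ is nonincreasing, and $\varphi(b)\lesssim b^{2/3}$.

### 2.1 Model Formulation

Throughout, $2\le k\le\min(d,T)$. We observe

$$Y^{(t)}=X^{(t)}W^{(t)}+Z^{(t)},\qquad t=1,\dots,T,$$

with independent $Z^{(t)}\sim\mathcal N(0,I_n)$. The designs $X^{(t)}\in\mathbb R^{n\times d}$ are fixed, may differ across tasks, and satisfy

$$\kappa nI\preceq X^{(t)\top}X^{(t)}\preceq nI\qquad\text{for some }\kappa\in[0,1].\tag{1}$$

The upper bounds allow $\kappa=0$. The lower bounds are informative only for $\kappa>0$, which requires $n\ge d$. Write $\mathcal XW=(X^{(t)}W^{(t)})_t\in\mathbb R^{nT}$. The minimax risk of a class $\mathcal C$ is

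$$\mathcal R(\mathcal C)=\inf_{\widehat W}\sup_{W\in\mathcal C}\frac{\mathbb E\|\mathcal X(\widehat W-W)\|^2}{nT}.$$

Let $\Pi$ be the set of nonnegative $k\times T$ matrices with row sums $1/k$ and column sums $1/T$. Fix $\xi_1>0$ and $\xi_2\ge0$. For $\mathcal S\subseteq\Pi$, put

$$\mathcal W(\mathcal S)=\left\{LS:\ \|L\|_F^2\le\xi_1,\ \|S-TS^\ddagger\|_F^2\le\xi_2\text{ for some }S^\ddagger\in\mathcal S\right\},$$

where $L\in\mathbb R^{d\times k}$. Let $\Omega_K(S^\ddagger)$ be the sum of the $K$ smallest eigenvalues of

$$\Delta(S^\ddagger)=\begin{bmatrix}I/k&-S^\ddagger\\-S^{\ddagger\top}&I/T\end{bmatrix}.$$

The hypothesis class of Yang et al. is

$$\mathcal H=\mathcal W\left(\{S^\ddagger\in\Pi:\Omega_K(S^\ddagger)\le\xi_3\}\right).$$

A second class constrains the off-block mass directly. In an exactly block-diagonal element of $\Pi$, a group with $k_g$ latent tasks must have $Tk_g/k$ output tasks. We keep these proportions.

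**Definition 1.** *Let $\mathbf k=(k_1,\dots,k_K)$ be positive integers with sum $k$ such that each $T_g=Tk_g/k$ is an integer, and let $\varepsilon\in[0,1]$. Call $S^\ddagger\in\Pi$ $\varepsilon$-block-diagonal if its rows and columns can be labeled so that label $g$ is given to $k_g$ rows and $T_g$ columns, and the entries with unequal row and column labels sum to at most $\varepsilon$. We write $\mathcal G(\mathbf k,\varepsilon)=\mathcal W(\mathcal S)$, where $\mathcal S$ is the set of these matrices.*

The labels are unknown to the estimator.

### 2.2 Estimation

We analyze least squares by comparing each hypothesis with sparser ones. Once the support of $S$ is fixed, $\mathcal X(LS)$ is a quadratic function of the free entries. The first proposition controls such models without any assumption on norms or conditioning.

**Proposition 1.** *Let $F\subseteq\mathbb R^N$ be the image of a polynomial map of degree at most two in $D$ variables, and let $Z\sim\mathcal N(0,I_N)$. Put $M=\sup_{f\in F\setminus\{0\}}\langle Z,f\rangle^2/\|f\|^2$, with $M=0$ if $F=\{0\}$. Then $\mathbb E e^{M/16}\le2^{D+1}$.*

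The proof in Appendix A.1 adapts the symmetric-subspace moment method from quantum information [Harrow, 2013].

Now take finitely many such images $F_\omega$, with $D_\omega$ variables each. As in Birgé and Massart [2001], choose weights $\pi_\omega>0$ with sum at most one. Set $c(\omega)=D_\omega+\log(1/\pi_\omega)$.

**Proposition 2.** *Suppose that for every $\theta\in\Theta\subseteq\mathbb R^N$ there is a finitely supported random pair $(\omega,f)$ with*

$$f\in F_\omega,\qquad\mathbb Ef=\theta,\qquad\mathbb E\left[\|f-\theta\|^2+c(\omega)\right]\le Q.$$

*Let $y=\mu+Z$, and let $\hat\theta$ minimize $\|y-\theta\|^2$ over $\Theta$ to within $1$. Then for every $\theta_0\in\Theta$,*

$$\mathbb E\|\hat\theta-\mu\|^2\le3\|\theta_0-\mu\|^2+128(Q+1).$$

The random approximations come from a form of Maurey's sampling argument [Pisier, 1981].

**Proposition 3.** *Let $\alpha_1,\dots,\alpha_N\ge0$ have mean $b$. There are probabilities $p_e$, positive whenever $\alpha_e>0$, such that the set $J$ containing each $e$ independently with probability $p_e$ satisfies*

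$$\sum_{e:\alpha_e>0}\alpha_e^2\left(\frac1{p_e}-1\right)+\mathbb E\left[|J|+\log\binom N{|J|}\right]\lesssim N\varphi(b).$$

See Appendices A.2 and A.3 for the proofs.

### 2.3 Theoretical Analysis

Define two signal-to-noise ratios and an aspect ratio by

$$x^2=\frac{n\xi_1}k,\qquad z^2=\frac{n\xi_1\xi_2}T,\qquad\delta^2=1+\frac dT.$$

The following quantities are the costs of sharing within groups, of sharing between groups, and of the residual $S-TS^\ddagger$:

$$A(\mathbf k)=\max\left\{\sum_g\frac{k_g^2}k\,\varphi\left(\frac{x_g}{k_g}\right):\ x_g\ge0,\ \sum_gk_gx_g^2\le kx^2\right\},$$

$$B(\varepsilon)=\min\left\{k,\ \ (\varepsilon^2kx^2)^{1/3},\ \ x\sqrt{\varepsilon\log\left(2+\sqrt\varepsilon\,k/x\right)}\right\},$$

$$\Psi=\min\{z^2,\ z\delta,\ k\delta^2\}.$$

**Theorem 1** (Price of off-block mass). *Assume (1), and let $\mathbf k,\varepsilon$ be as in Definition 1. Put*

$$\Phi=\frac{dk}T+\log k+A(\mathbf k)+B(\varepsilon).$$

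*Then $\mathcal C=\mathcal G(\mathbf k,\varepsilon)$ satisfies*

$$c\kappa\,\frac{\min\{x^2,\Phi\}+\Psi}n\ \le\ \mathcal R(\mathcal C)\ \le\ C\,\frac{\min\{x^2,\Phi\}+\Psi}n.\tag{2}$$

*Least squares over $\mathcal C$ has risk at most $C(\Phi+\Psi)/n$.*

The proof occupies Appendices B.1 and B.2. The function $\varphi$ is the classical rate for $\ell_1$ balls, and $\Psi$ is the familiar rate for low-rank matrices of bounded nuclear norm.

The term $B$ arises from the interaction of the norm budget with the marginals. Suppose that $v$ latent tasks share the whole budget $\xi_1$ and receive all the off-block mass. Each output task then has $v$ extra coordinates of size $(\varepsilon/v)\sqrt{\xi_1/v}$. These sit at the noise level $n^{-1/2}$ when $v=(\varepsilon^2\xi_1n)^{1/3}$. The marginals require $\varepsilon k\le v\le k$, and the two endpoints give the other two phases. The same exponent underlies the entropy of convex hulls of vectors with decaying norms [Ball and Pajor, 1990].

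We next turn to the original class.

**Theorem 2** (The spectral class). *Assume (1), $k\mid T$, $1\le K\le k$ and $\xi_3\ge0$. Put $m=k-K+1$ and $\eta=\min\{1,T\xi_3/k\}$. Both conclusions of Theorem 1 hold for $\mathcal C=\mathcal H$, with*

$$\Phi=\frac{dk}T+\log k+\frac{m^2}k\,\varphi\left(\frac{x\sqrt k}{m^{3/2}}\right)+B(\eta).$$

Appendix B.3 proves this by placing $\mathcal H$ between classes of the form $\mathcal G$.

The dependence on $K$ and $\xi_3$ cannot be obtained from the Gaussian average of $\mathcal H$, on which Theorem 3 of Yang et al. rests. When $k\mid T$, the vertices of $T\Pi$ are $0$–$1$ matrices with $k$ components, so they have $\Omega_K=0$. With $L$ and the residual fixed, a linear functional of $W$ is maximized at such a vertex. Its maximum over $\mathcal H$ is therefore the same for all $K\le k$ and $\xi_3\ge0$.

## 3 Case Study

In this section $\kappa>0$ is fixed, and the constants in $\asymp_\kappa$ depend only on $\kappa$. The proofs are in Appendix C.

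### 3.1 Equal Groups

**Corollary 1.** *Let $K$ divide $k$ and $T$, and take $K$ equal groups. Suppose that $\xi_2=0$ and $dk/T+\log k\le k/K\le x$. Then for $0<\varepsilon\le1$,*

$$\mathcal R(\mathcal G)\asymp_\kappa\frac k{Kn}+\begin{cases}\sqrt{\dfrac{\varepsilon\xi_1}{kn}\log\left(2+\dfrac{\varepsilon k^3}{n\xi_1}\right)},&n\xi_1\le\varepsilon k^3,\\[3mm]\xi_1^{1/3}(\varepsilon/n)^{2/3},&\varepsilon k^3\le n\xi_1\le k^3/\varepsilon^2,\\[1mm]k/n,&n\xi_1\ge k^3/\varepsilon^2.\end{cases}$$

*For $\varepsilon=0$, only the term $k/(Kn)$ remains.*

In this setting, suppose also that $n\xi_1\ge k^3$, so that the risk without groups has order $k/n$. Exact equal groups reduce it by a factor of order $K$. The full gain survives for $\varepsilon\lesssim\sqrt{(k/K)^3/(n\xi_1)}$. Above this level the gain decays as $\varepsilon^{-2/3}$ until it is gone. A recovery guarantee that does not improve with $n$ therefore cannot by itself preserve the gain.

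### 3.2 The Spectral Constraint

**Corollary 2.** *If $\gcd(k,T)\ge2(K-1)$, then $\mathcal R(\mathcal H)\asymp_\kappa\mathcal R(\mathcal W(\Pi))$ for all $\xi_1>0$ and $\xi_2,\xi_3\ge0$.*

Even exact block-diagonality, $\xi_3=0$, then changes the minimax risk only by a constant. The condition holds for the dimensions $k=100$, $T=150$, $K=5$ simulated by Yang et al. The cause is that $\Omega_K$ accepts $K-1$ tiny groups beside one large group. This is a worst-case statement, and it does not exclude gains on particular data.

### 3.3 Sparse Assignments

**Corollary 3.** *For $1\le s\le k$, let $\mathcal C_s$ consist of all products $LS$ in which each column of $S$ has at most $s$ nonzero entries. No bound is imposed on either factor. Then*

$$\mathcal R(\mathcal C_s)\asymp_\kappa\frac{dk}{nT}+\frac{s\log(ek/s)}n.$$

*The upper bound holds with an absolute constant for arbitrary fixed designs.*

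For Gaussian noise, this removes the boundedness assumptions and the extra logarithm mentioned in Section 1.

## 4 Conclusion

For well-conditioned designs, we have determined the statistical value of block-diagonal latent task assignment up to constants. Under the conditions of Section 3, a $K$-fold gain is available for equal groups with small off-block mass, but the spectral constraint alone does not secure it. Matching lower bounds for $n<d$ and the case $k>d$ remain open. We also have not analyzed the alternating algorithm of Yang et al., since our estimators use global least squares.

# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

For $q\ge1$, let $V_q$ be the span of $\{f^{\otimes q}:f\in F\}$, a space of real symmetric tensors. The tensor $f^{\otimes q}$ is a polynomial of degree at most $2q$ in the $D$ parameters, so it lies in the span of that polynomial's coefficients. Hence

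$$\dim V_q\le\binom{D+2q}D\le2^{D+2q}.$$

Let $\zeta=(Z+iZ')/\sqrt2$, where $Z'$ is an independent copy of $Z$. Wick's formula for complex Gaussians gives $\mathbb E|\langle\zeta^{\otimes q},H\rangle|^2=q!\,\|H\|^2$ for every real symmetric tensor $H$.

Take an orthonormal basis $(H_a)$ of $V_q$. For $u=f/\|f\|$, the tensor $u^{\otimes q}$ is a unit vector of $V_q$. Therefore

$$\langle Z,u\rangle^{2q}\le2^q|\langle\zeta^{\otimes q},u^{\otimes q}\rangle|^2\le2^q\sum_a|\langle\zeta^{\otimes q},H_a\rangle|^2.$$

The right side does not depend on $f$, so $\mathbb EM^q\le2^D8^qq!$. Summing the exponential series proves the claim. ∎

### A.2 Proof of Proposition 2

Apply Proposition 1 to $F_\omega-\theta_0$, and call the resulting supremum $M_\omega$. Put $\Xi=\max_\omega(M_\omega-16c(\omega))$. Then

$$\mathbb Ee^{\Xi/16}\le\sum_\omega\pi_\omega e^{-D_\omega}2^{D_\omega+1}\le2,$$

so $\mathbb E\Xi\le16\log2$. For every $\omega$ and $f\in F_\omega$,

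$$2\langle Z,f-\theta_0\rangle\le\tfrac14\|f-\theta_0\|^2+64c(\omega)+4\Xi.$$

Keep $Z$ fixed and average over the random pair associated with $\hat\theta$. Since $f$ has mean $\hat\theta$,

$$2\langle Z,\hat\theta-\theta_0\rangle\le\tfrac14\|\hat\theta-\theta_0\|^2+64Q+4\Xi.$$

The definition of $\hat\theta$ gives $\|\hat\theta-\mu\|^2\le\|\theta_0-\mu\|^2+1+2\langle Z,\hat\theta-\theta_0\rangle$. Using $\|\hat\theta-\theta_0\|^2\le2\|\hat\theta-\mu\|^2+2\|\theta_0-\mu\|^2$, we obtain

$$\|\hat\theta-\mu\|^2\le3\|\theta_0-\mu\|^2+2+128Q+8\Xi.$$

Taking expectations finishes the proof. ∎

### A.3 Proof of Proposition 3

If $b=0$, keep nothing. If $b\ge1/2$, keep everything, at cost $N\le2N\varphi(b)$.

Otherwise put $\tau=\sqrt{\log(2+1/b)}>1$ and $p_e=\min\{1,\alpha_e/\tau\}$. The first sum is at most $Nb\tau$, and $\mathbb E|J|\le Nb/\tau$. We have $s+\log\binom Ns\le s\log(e^2N/s)$, and the right side is increasing and concave on $[0,N]$. The expectation is thus at most

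$$\frac{Nb}\tau\log\frac{e^2\tau}b\lesssim Nb\tau=N\varphi(b).\qquad∎$$

## B Proofs of the Theorems

### B.1 Proof of Theorem 1: Upper Bound

**The models.** A labeling as in Definition 1 divides the $k\times T$ positions into at most $2k$ *cells*: the $K$ diagonal blocks, and the off-block part of each row. A model $\omega$ consists of a labeling, a set $J$ of positions, and an integer $0\le r\le k$. Define

$$F_\omega=\left\{\mathcal X(L'S'+UV^\top):\ L'\in\mathbb R^{d\times k},\ \operatorname{supp}S'\subseteq J,\ U\in\mathbb R^{d\times r},\ V\in\mathbb R^{T\times r}\right\},$$

$$\pi_\omega=K^{-k-T}\,2^{-r-1}\prod_{\text{cells }I}\left[(|I|+1)\binom{|I|}{|J\cap I|}\right]^{-1}.$$

The weights sum to at most one, and $D_\omega=dk+|J|+r(d+T)$. Since $k\log(kT+1)\lesssim T\log k$,

$$c(\omega)\lesssim dk+T\log k+r(d+T)+\sum_I\left[|J\cap I|+\log\binom{|I|}{|J\cap I|}\right].\tag{3}$$

Write $W\in\mathcal G$ as $LP+LE$, with $P=TS^\ddagger$ and $\|E\|_F^2\le\xi_2$. We round the two parts independently, using a labeling for which $S^\ddagger$ is $\varepsilon$-block-diagonal.

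**Rounding $LP$.** Put $a_j=\sqrt n\|L^{(j)}\|$, so that $\sum_ja_j^2\le kx^2$. In each cell, apply Proposition 3 to $\alpha_{jt}=a_jP_{jt}$. Let $P'_{jt}=P_{jt}/p_{jt}$ at kept positions and $0$ elsewhere. Then $\mathbb E[LP']=LP$. By independence and (1),

$$\mathbb E\|\mathcal X(LP'-LP)\|^2\le\sum_{\alpha_{jt}>0}\alpha_{jt}^2(1/p_{jt}-1).$$

Thus a cell $I$ in which the $\alpha_{jt}$ have mean $b$ contributes $O(|I|\varphi(b))$ to this variance and to the expectation of (3).

For diagonal block $g$, let $x_g^2$ be the mean of $a_j^2$ over its rows. The block has $k_gT_g$ positions. Rows of $P$ sum to $T/k$, so its $\alpha_{jt}$ sum to at most $T_gx_g$. The diagonal blocks therefore contribute at most a constant times

$$\sum_gk_gT_g\,\varphi(x_g/k_g)\le TA(\mathbf k).$$

Let $\varepsilon_j$ be the off-block mass of row $j$ of $S^\ddagger$, and put $b_j=a_j\varepsilon_j$. The off-block cell of this row has at most $T$ positions, and its $\alpha_{jt}$ sum to $Tb_j$. As $\varphi(b)/b$ is nonincreasing, it contributes $O(T\varphi(b_j))$. We claim that

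$$\sum_j\varphi(b_j)\lesssim B(\varepsilon).\tag{4}$$

We may assume $\varepsilon>0$. Since $\varepsilon_j\le1/k$ and $\sum_j\varepsilon_j\le\varepsilon$, Hölder's inequality gives

$$\sum_jb_j^{2/3}\le(\varepsilon^2kx^2)^{1/3},\qquad\sum_jb_j\le\sqrt\varepsilon\,x.$$

The bounds $\varphi\le1$ and $\varphi(b)\lesssim b^{2/3}$ yield the first two terms of $B$. For the third, let $b_0=x/(\sqrt\varepsilon k)$ and $\tau_0=\sqrt{\log(2+1/b_0)}$. If $b\ge b_0$, then $\varphi(b)\le\tau_0b$. If $0<b<b_0$, then

$$\varphi(b)\le b\left(\tau_0+\sqrt{\log(b_0/b)}\right)\lesssim\tau_0b_0^{1/3}b^{2/3}.$$

Summing gives $\sum_j\varphi(b_j)\lesssim\tau_0\sqrt\varepsilon\,x$, which proves (4).

**Rounding $LE$.** The singular value decomposition of $LE$ has at most $k$ terms, and its singular values $\sigma_i$ sum to at most $\sqrt{\xi_1\xi_2}$. Put $\alpha_i=\sqrt n\sigma_i$ and $\tau=\sqrt{d+T}$. Keep term $i$ independently with probability $\min\{1,\alpha_i/\tau\}$, and divide it by that probability. Let $r$ be the number of kept terms. Both the variance after applying $\mathcal X$ and $(d+T)\mathbb Er$ are at most

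$$\sum_i\min\{\alpha_i\tau,\tau^2\}\le T\min\{z\delta,k\delta^2\}.\tag{5}$$

This equals $T\Psi$ when $z\ge\delta$. When $z<\delta$, it is at most $T\delta^2\le2T\Phi$.

**The estimators.** Proposition 2 now applies to any subset of $\mathcal X\mathcal G$ with $Q\lesssim T(\Phi+\Psi)$. This proves the claim about least squares.

It remains to attain $(x^2+\Psi)/n$. Since $\|P\|_{\rm op}^2\le T/k$, we have $\|\mathcal X(LP)\|^2\le Tx^2$. Also $\|\mathcal X(LE)\|^2\le Tz^2$. If $z<\delta$, then $\Psi=z^2$ and the zero estimator suffices. If $z\ge\delta$, use least squares over the products $LE$ alone. Apply Proposition 2 with the models $\{\mathcal X(UV^\top)\}$, weights $2^{-r-1}$ and $\theta_0=\mathcal X(LE)$. By (5), the risk is $O((x^2+\Psi)/n)$. ∎

### B.2 Proof of Theorem 1: Lower Bound

The *Bayes risk* of a random matrix will mean the least expected squared Frobenius error in estimating it from one observation with independent $\mathcal N(0,1)$ noise in each entry. Bayes risks of independent submatrices add.

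For $2\le p\le v\le w$, let $G_{v,w,p}$ be the following $v\times w$ matrix. Its upper left corner is a $\lfloor v/p\rfloor\times\lfloor w/p\rfloor$ array of independent uniform $p\times p$ permutation matrices, and its other entries vanish. Its row and column sums are deterministic, and are at most $w/p$ and $v/p$ respectively.

**Lemma 1.** *If $0\le\theta\le\sqrt{\log p}/4$, the Bayes risk of $\theta G_{v,w,p}$ is at least $\theta^2vw/(104p)$.*

*Proof.* Consider one permutation matrix. Given an estimate, guess the position of the $1$ in each column by the largest estimated entry. A wrong guess costs at least $\theta^2/2$.

Let $h=\lfloor p/2\rfloor+1$. If the observation were pure noise, the probability of at least $h$ correct guesses would be at most $\binom ph(p-h)!/p!=1/h!$. The likelihood ratio of the true joint law of permutation and observation to this one has second moment $e^{p\theta^2}$. Moreover,

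$$\log h!\ge\tfrac h2\log h\ge\tfrac p8\log p\ge2p\theta^2.$$

By Cauchy–Schwarz, the true probability of at least $h$ correct guesses is at most $(h!)^{-1/4}\le2^{-1/4}$. The expected error is therefore at least $(1-2^{-1/4})p\theta^2/4\ge p\theta^2/26$. The array has at least $vw/(4p^2)$ independent permutations. ∎

**Lemma 2.** *Let $1\le v\le w\le k$ and $b>0$. There is a random nonnegative $v\times w$ matrix $\Gamma$ with deterministic row sums at most $bw$, deterministic column sums at most $bv$, and Bayes risk at least $cw\,[v\varphi(b)-\log(2+k)]$.*

*Proof.* Let $\tau=\sqrt{\log(2+1/b)}$. Set $p=2$ if $b\ge1/2$, and $p=\lceil\tau/b\rceil$ otherwise.

Suppose that $p\le v$. Take $\Gamma=\theta G_{v,w,p}$ with $\theta=\min\{bp,\sqrt{\log p}/4\}$. If $b\ge1/2$, Lemma 1 gives risk $\gtrsim vw$. If $b<1/2$, then $bp\ge\tau$, $\log p\ge\tau^2/2$ and $p\le2\tau/b$. Lemma 1 then gives risk $\gtrsim vwb\tau$.

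Suppose that $p>v$. Then $\Gamma=0$ works, because $v\varphi(b)\le\log(2+k)$ in each case:

- If $b\ge1/2$, then $v=1$.
- If $1/k\le b<1/2$, then $vb\tau<\tau^2\le\log(2+k)$.
- If $b<1/k$, then $v\varphi(b)\le k\varphi(1/k)\le\sqrt{\log(2+k)}$. ∎

**Lemma 3.** *A nonnegative square matrix with row sums $r_i\le1$, column sums $c_i\le1$ and total mass $\mu$ can be made doubly stochastic by adding a nonnegative matrix that depends only on these sums. The result has off-diagonal mass at most $2\mu$.*

*Proof.* Add $1-\max(r_i,c_i)$ to diagonal entry $i$. The remaining row deficits $(c_i-r_i)_+$ and column deficits $(r_i-c_i)_+$ have the same total, which is at most $\mu$. Add a nonnegative matrix with these marginals. ∎

**Reduction.** By (1), the data can be simulated from an observation of $\sqrt nW$ in standard Gaussian noise. Multiply column $t$ by $X^{(t)}/\sqrt n$, and add independent Gaussian noise with covariance $I-X^{(t)}X^{(t)\top}/n$. Let $T\rho$ be the minimax squared Frobenius risk for $\sqrt nW$ in this direct model. Then $\mathcal R(\mathcal G)\ge\kappa\rho/n$, so it suffices to bound $\rho$.

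Form $q=\lfloor T/k\rfloor\ge T/(2k)$ *batches* of $k$ output tasks. Give the $j$-th task of each batch the label of latent task $j$. Give label $g$ to $T_g-qk_g$ of the remaining tasks, and make their columns uniform on latent group $g$. Filling each batch with a $k\times k$ doubly stochastic matrix produces some $P\in T\Pi$. If every batch has off-block mass at most $\varepsilon k$, then $P/T$ is $\varepsilon$-block-diagonal.

In Steps 1–3 the batches are independent and $E=0$. The matrix $L$ is fixed, with orthogonal columns of norms $a_j/\sqrt n$, which is possible since $k\le d$. Estimating $\sqrt nW$ then amounts to estimating the entries $a_jP_{jt}$.

**Step 1: assignments.** Take $a_j=\min\{x,\sqrt{\log k}/4\}$ for all $j$. Fill each batch with a uniform permutation matrix, and permute the task labels accordingly. There is no off-block mass. Lemma 1 gives

$$\rho\gtrsim\min\{x^2,\log k\}.\tag{6}$$

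**Step 2: sharing within groups.** Let $(x_g)$ attain $A(\mathbf k)$, and take $a_j=x_g$ in group $g$. When $x_g>0$, apply Lemma 2 with $v=w=k_g$ and $b=x_g/k_g$, and complete $\Gamma/x_g$ by Lemma 3. When $x_g=0$, use the identity. These independent matrices form the diagonal blocks of a batch. The completions add only deterministic matrices, so

$$\rho\ge c\,[A(\mathbf k)-\log(2+k)].\tag{7}$$

**Step 3: sharing between groups.** Put $\beta=(\varepsilon^2kx^2)^{1/3}$. If $\beta\le1$, then $B(\varepsilon)\le1$ and (8) below is trivial. Otherwise set

$$v=\min\{k,\lceil\max(\varepsilon k,\beta)\rceil\},\qquad a=x\sqrt{k/v},\qquad b=\frac{\varepsilon a}{2v}=\frac12\left(\frac\beta v\right)^{3/2}.$$

Take $a_j=a$ for $j\le v$ and $a_j=0$ otherwise. Apply Lemma 2 with $w=k$, and pad $\Gamma/a$ with zero rows. Since $v\ge\varepsilon k$, its row and column sums are at most $1/2$. Its total mass is at most $\varepsilon k/2$. Lemma 3 therefore gives an admissible batch.

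If $\beta\ge\varepsilon k$, then $v\le2\beta$, so $v\varphi(b)\gtrsim v\ge\min(k,\beta)\ge B(\varepsilon)$. If $\beta<\varepsilon k$, then $\varepsilon k\le v\le2\varepsilon k$ and $b\asymp b_0=x/(\sqrt\varepsilon k)<1$. In that case

$$v\varphi(b)\gtrsim\varepsilon k\,b_0\sqrt{\log(2+1/b_0)}\ge B(\varepsilon).$$

In both cases,

$$\rho\ge cB(\varepsilon)-C\log k.\tag{8}$$

**Step 4: latent tasks.** A Euclidean ball of radius $R$ in dimension $D$ has minimax risk $\gtrsim\min(D,R^2)$. This follows by giving the coordinates independent signs and magnitude $\min(1,R/\sqrt D)$.

Let $P_0$ have identity batches, so that $P_0P_0^\top\succeq qI$. As $L$ varies, $\sqrt nLP_0$ covers a ball of dimension $dk$ and squared radius $n\xi_1q\ge Tx^2/2$. Hence

$$\rho\gtrsim\min\{x^2,dk/T\}.\tag{9}$$

If $x^2\le\log k$, then (6) gives $\rho\gtrsim\min\{x^2,\Phi\}$. Otherwise (6) absorbs the logarithms in (7) and (8), and with (9) we reach the same conclusion.

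**Step 5: residual.** Assume $z>0$, fix $1\le r\le k$, and take $S=P_0+E$. First fix $L$ with $r$ orthogonal columns of squared norm $\xi_1/r$ and all other columns zero. Varying $E$ makes $\sqrt nW$ cover a ball of dimension $rT$ and squared radius $Tz^2/r$.

Next fix $E$ so that it adds $\sqrt{\xi_2/r}$ to $r$ singular values of $P_0$. Varying $L$ covers a ball of the same radius and dimension $rd$. Together these give $\rho\gtrsim\min\{r\delta^2,z^2/r\}$. The choice $r=\min\{k,\lceil z/\delta\rceil\}$ yields $\rho\gtrsim\Psi$. ∎

### B.3 Proof of Theorem 2

For $P=TS^\ddagger$, put $\Lambda=I-(k/T)PP^\top$. This is a graph Laplacian on the latent tasks. Its eigenvalues satisfy $0\le\nu_1\le\dots\le\nu_k\le1$, and its diagonal entries are

$$h_j=\frac kT\sum_tP_{jt}(1-P_{jt}).$$

By the singular value decomposition of $S^\ddagger$, the eigenvalues of $\Delta(S^\ddagger)$ are $T-k$ copies of $1/T$ and the roots of $(1-k\lambda)(1-T\lambda)=1-\nu_i$. The larger root is at least $1/k$. The smaller root lies in $[0,1/T]$ and satisfies $\nu_i=\lambda(k+T-kT\lambda)$. Therefore

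$$T\,\Omega_K\le\sum_{i\le K}\nu_i\le2T\,\Omega_K.\tag{10}$$

Put $m'=\min(k,2m)$. We claim that

$$\mathcal G\big((m,1,\dots,1),0\big)\cup\mathcal G\big((1,\dots,1),\eta/2\big)\ \subseteq\ \mathcal H\ \subseteq\ \mathcal G\big((m',1,\dots,1),\min(1,4\eta)\big).\tag{11}$$

**Left inclusion.** A coupling in the first class has at least $K$ components, so $\Omega_K=0$. For the second class, let $j(t)$ be the latent task with the label of $t$. Then

$$\operatorname{tr}\Lambda=\frac kT\sum_t\left(1-\|P^{(t)}\|^2\right)\le\frac{2k}T\sum_t\left(1-P_{j(t)t}\right)\le k\eta.$$

By (10), $\Omega_K\le k\eta/T\le\xi_3$.

**Right inclusion.** This is trivial if $m'=k$, so assume $m'<k$. Put $u=k-K$, order the rows so that $h_1\ge\dots\ge h_k$, and let $\theta=h_{2u+1}$. Let $D$ be diagonal, with $D_{jj}=\sqrt{\theta/h_j}$ if $h_j>\theta$ and $D_{jj}=1$ otherwise.

A graph Laplacian is bounded above by twice its diagonal, so $D\Lambda D\preceq2\theta I$. Also, $D\Lambda D$ has the same eigenvalues as $\Lambda^{1/2}D^2\Lambda^{1/2}\preceq\Lambda$. Removing its $u$ largest eigenvalues gives

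$$\sum_{j>2u}h_j=\operatorname{tr}(D\Lambda D)-2u\theta\le\sum_{i\le K}\nu_i\le2T\xi_3.$$

Make the first $m'$ latent tasks one group, and make the others singletons. Since $k\mid T$, the transportation polytope $T\Pi$ has integer vertices. Thus $P$ is the mean of a random $0$–$1$ matrix in $T\Pi$. Label each output task by the group of the latent task that this matrix assigns to it. The group sizes are as required, and the expected off-block mass of $S^\ddagger$ is

$$\frac1T\sum_t\ \sum_{i,j\text{ in different groups}}P_{it}P_{jt}\ \le\ \frac2k\sum_{j>m'}h_j\ \le\ \frac{4T\xi_3}k.$$

Some labeling achieves this bound, which proves (11).

**The rates.** Write $A_m=(m^2/k)\varphi(x\sqrt k/m^{3/2})$. Then $A_m\le A(m,1,\dots,1)\le A_m+1$ and $A_{m'}\le4A_m$. Moreover, $B(\eta/2)\asymp B(\eta)\asymp B(\min(1,4\eta))$. Applying Theorem 1 to the three classes in (11) proves (2) for $\mathcal H$. The least squares bound in B.1 holds for subsets of $\mathcal G$, so it holds for $\mathcal H$. ∎

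## C Proofs of the Corollaries

**Corollary 1.** Here $\Psi=0$. Since $x\ge k/K$ and $\varphi=1$ on $[1,\infty)$, we have $A(\mathbf k)=k/K$. Hence $\Phi\asymp k/K+B(\varepsilon)$. The assumptions give $x\ge\max(1,\log k)$, so $B(\varepsilon)\le x\sqrt{\log(2+k)}\lesssim x^2$ and $\Phi\lesssim x^2$.

Put $y=\sqrt\varepsilon k/x$, so that $y^2=\varepsilon k^3/(n\xi_1)$. The last two terms of $B$ are $\sqrt\varepsilon\,x\,y^{1/3}$ and $\sqrt\varepsilon\,x\sqrt{\log(2+y)}$. For $y\ge1$, the latter is the smallest of the three terms up to a constant. For $y\le1$, we get $B\asymp\min\{k,(\varepsilon^2n\xi_1)^{1/3}\}$. Dividing by $n$ gives the three cases. Finally, $B(0)=0$. ∎

**Corollary 2.** Take $K-1$ groups of size $k/\gcd(k,T)$, and one group of the remaining size $m\ge k/2$. Then

$$\mathcal G(\mathbf k,0)\subseteq\mathcal H\subseteq\mathcal W(\Pi)=\mathcal G((k),0).$$

Also $A(\mathbf k)\ge(m^2/k)\varphi(x/m)\ge\tfrac14k\varphi(x/k)=\tfrac14A((k))$. By Theorem 1, the two outer classes have the same rate. ∎

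**Corollary 3.** For the upper bound, use one model for each choice of $s$ positions in every column, with uniform weights. Proposition 2 applies with $f=\theta$ and $Q=dk+Ts+T\log\binom ks$. This uses no assumption on the designs.

For the lower bound, use the direct model of B.2. Fixing $S=[I_k,0]$ and varying $L$ gives $\rho\gtrsim dk/T$. Next take $p=\max\{2,\lceil k/s\rceil\}$, and let $L$ have orthogonal columns of norm $\sqrt{\log p}/(4\sqrt n)$. Fill $\lfloor T/k\rfloor$ batches of $S$ with independent copies of $G_{k,k,p}$, and set the other columns to zero. Every column has at most $k/p\le s$ nonzero entries. Lemma 1 gives $\rho\gtrsim(k/p)\log p\gtrsim s\log(ek/s)$. ∎
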